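# STABLE SPARSE APPROXIMATION OF FUNCTIONS BY SUMS OF EXPONENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlsson showed that a compactly supported $C^1$ function $A$ on $\mathbb R^+$ can be approximated in $L^2$ by $n$ exponentials with error at most $\sigma_n/\sqrt2$, where $\sigma_n$ is a singular value of an associated Hankel operator. He also showed that the nodes and weights of a related algorithm converge as the sampling is refined. Both results require non-degeneracy, and neither bounds the weights. We give a randomized algorithm that applies to every such $A$. For $m\ge n\ge1$ and $0<\delta\le1$ it returns at most $m$ exponentials with error at most $\kappa\sigma_n+\delta\|A\|$, for an explicit $\kappa<1/\sqrt2$ that depends on the support. With probability at least $1/2$ the nodes are separated and the normalized weights have Euclidean norm at most $54\sqrt{\log 6m}\,\delta^{-(n-1)/m}\|A\|$. The exponent is optimal for every pair $(n,m)$. In the same event, and for $m=n$, the nodes and weights computed from samples converge at an explicit rate that involves no spectral gap.

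## 1. Introduction

Let $C_0^1(\mathbb R^+)$ denote the continuously differentiable functions with compact support in $\mathbb R^+=[0,\infty)$, and let $\|\cdot\|$ be the $L^2$-norm. Given $A\in C_0^1(\mathbb R^+)$, we look for a short sum

$$A_{ap}(x)=\sum_j c_je^{i\zeta_jx},\qquad \operatorname{Im}\zeta_j>0, \tag{1.1}$$

such that $\|A-A_{ap}\|$ is small. Such a sum is of little use if it consists of huge terms that cancel, or if its nodes $\zeta_j$ and weights $c_j$ cannot be determined from samples of $A$. We measure the size of the terms by

$$W=\Big(\sum_j\|c_je^{i\zeta_jx}\|^2\Big)^{1/2}=\Big(\sum_j\frac{|c_j|^2}{2\operatorname{Im}\zeta_j}\Big)^{1/2}. \tag{1.2}$$

Our starting point is the paper [5] by M. Carlsson, which gives one algorithm with a convergence theorem and another with an $L^2$-estimate. We obtain stronger forms of both conclusions for a single algorithm, with no assumption on the singular values or the nodes. We also determine how $W$ trades off against accuracy and length. If we allow $m\ge n$ terms and add $\delta\|A\|$ to the $n$-term error bound, then the worst case of $W/\|A\|$ has the order $\delta^{-(n-1)/m}$ as $\delta\to0$. The convergence theorem concerns the case $m=n$, as in [5].

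Section 2 reviews earlier work, and Section 3 contains the algorithm and the results. Sections 4 and 5 supply the tools, which concern Hankel operators and level sets of Blaschke products. The upper and lower bounds are proved in Section 6, and the convergence theorem in Section 7.

## 2. Review of the algorithms by Carlsson

For $K\in L^1(\mathbb R^+)$ let $\Gamma_K$ be the Hankel operator
$$\Gamma_KF(x)=\int_0^\infty K(x+y)F(y)\,dy$$
on $L^2(\mathbb R^+)$. It is compact and $\|\Gamma_K\|\le\|K\|_{L^1}$. Singular values are listed in decreasing order, starting with index $0$. For $F\in L^2(\mathbb R^+)$ we write
$$\check F(\zeta)=\int_0^\infty F(x)e^{i\zeta x}dx,\qquad \hat F(\zeta)=\check F(-\zeta).$$

Algorithm 1 of [5] modifies a method of Beylkin and Monzón [4] and rests on the theorem of Adamjan, Arov and Krein [1]. It takes its nodes from the zeros associated with singular vector number $n$ of the matrix $\big(N^{-1}A((i+j)/N)\big)_{i,j}$.

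THEOREM 2.1 ([5, Theorem 6.1]). *Suppose that $A\in C_0^1(\mathbb R^+)$ and that the non-zero singular values of $\Gamma_A$ are simple. Then the nodes and weights of Algorithm 1 converge as $N\to\infty$.*

The error of that algorithm is measured in an operator norm. For Algorithm 2 one fixes $r>0$ and sets

$$K=r^{1/2}A-r^{-1/2}A',\qquad \Gamma=\Gamma_K. \tag{2.1}$$

From now on $\sigma_0\ge\sigma_1\ge\dots$ are the singular values of this operator.

THEOREM 2.2 ([5, Theorem 7.1]). *Suppose that $A\in C_0^1(\mathbb R^+)$ and that $\sigma_n$ is simple, with singular vector $U_n$. Let $\zeta_1,\dots,\zeta_n$ be the zeros of $\check U_n$ in the upper half plane $\mathbb C^+$. Then the distance from $A$ to the span of the functions $e^{i\zeta_jx}$ is at most $\sigma_n/\sqrt2$.*

These theorems leave three difficulties.

1. Besides simple singular values, both need simple zeros. Otherwise terms $x^pe^{i\zeta x}$ must be admitted.
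2. The weights in Theorem 2.2 are not controlled by $n$, $\|A\|$ and $\sigma_n$; see Section 6.1.
3. Theorem 2.1 gives no rate, and its proof depends on the gaps between the singular values.

The relation between the sampled and the continuous problem is developed further in [2]. Plonka and Pototskaia [16] prove an $\ell^2$-estimate for sequences, again assuming a simple singular value and simple zeros. Convergence rates for best Hankel approximants of a fixed operator under truncation are given in [6].

The closest result on conditioning that we know concerns matrices. Banks, Kulkarni, Mukherjee and Srivastava [3], settling a conjecture of Davies [8], show that every $n\times n$ matrix is within relative distance $\delta$ of one with eigenvector condition number at most $4n^{3/2}(1+1/\delta)$. They also show that a Jordan block requires order $\delta^{-(n-1)/n}$. Approximate diagonalization is applied to state space models in [18]. The theorem in [3] keeps the dimension fixed, and closeness of matrices does not control the error in $L^2(\mathbb R^+)$ when nodes are near the real axis. For exponential sums we shall obtain matching exponents, with any number $m\ge n$ of terms.

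## 3. Algorithm 3

We equip the real line with the measure $d\xi/2\pi$. Then $F\mapsto\check F$ and $F\mapsto\hat F$ are unitary maps of $L^2(\mathbb R^+)$ onto $H^2=H^2(\mathbb C^+)$ and its orthogonal complement $H^2_-$. The corresponding projections are $P_+$ and $P_-$. By a Blaschke product on $\mathbb C^+$ we mean a finite product of factors $(\zeta-\alpha)/(\zeta-\bar\alpha)$ with $\alpha\in\mathbb C^+$. We write $dS$ for area measure and put $d\nu=dS/(2\pi\operatorname{Im}\zeta)$.

Let $A\in C_0^1(\mathbb R^+)$ be non-zero, and let $r>0$, $1\le n\le m$ and $0<\delta\le1$. Put $k=m-n$ and $\eta=\delta/3$. The algorithm has three steps.

1. Choose $\tau\in(\sigma_n,\sigma_n+\delta\|A\|/2)$ at distance at least $\delta\|A\|/(4n+4)$ from every $\sigma_j$. Solve
$$(\tau^2-\Gamma^*\Gamma)\gamma=\Gamma^*K. \tag{3.1}$$
Let $b$ be the Blaschke product formed with the zeros of $a=1+\check\gamma$ in $\mathbb C^+$, and let $d$ be its degree. If $d=0$, return $A_{ap}=0$.

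2. Put $\rho=\eta^{1/(d+k)}$ and $\Omega=\{|b|<\rho^d\}$. Take an eigenfunction for eigenvalue number $k$ of the quadratic form $\int_\Omega|h|^2d\nu$ on $H^2$, counting downwards from index $0$. Let $g$ be the Blaschke product formed with its zeros, and set $B=bg$.

3. Draw $w$ uniformly from the disc $|w|<\eta$. The nodes $\zeta_j$ are the solutions of $B(\zeta)=w$, and the weights are
$$c_j=i\,\frac{g(\zeta_j)\Phi(\zeta_j)}{B'(\zeta_j)},\qquad \Phi=P_+(b\hat A). \tag{3.2}$$

A suitable $\tau$ exists, because the singular values cut the interval in Step 1 into at most $n+1$ pieces and we may take the midpoint of the longest. We shall see that $d\le n$ and $\deg g=k$. In particular, when $m=n$ we have $g=1$ and Step 2 can be skipped.

THEOREM 3.1. *Let $A\in C_0^1(\mathbb R^+)$ be non-zero with support in $[0,R]$. Let $r>0$, $1\le n\le m$ and $0<\delta\le1$. Almost surely, Algorithm 3 returns a sum (1.1) with at most $m$ terms such that*

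$$\|A-A_{ap}\|\le\kappa\sigma_n+\delta\|A\|,\qquad \kappa=\sqrt{\frac{1-e^{-2rR}}2}. \tag{3.3}$$

*With probability at least $1/2$ it also satisfies both*

$$W\le54\sqrt{\log 6m}\;\delta^{-(n-1)/m}\|A\| \tag{3.4}$$

*and*

$$\prod_{l\ne j}\left|\frac{\zeta_j-\zeta_l}{\zeta_j-\bar\zeta_l}\right|\ge\frac{\delta}{6\sqrt m}\quad\text{for all }j. \tag{3.5}$$

THEOREM 3.2. *Let $r>0$, $1\le n\le m$ and $0<\delta\le1/8$. There is a non-zero $A\in C_0^1(\mathbb R^+)$ such that every sum (1.1) with at most $m$ terms and $\|A-A_{ap}\|\le\sigma_n/\sqrt2+\delta\|A\|$ has*
$$W\ge\frac{\delta^{-(n-1)/m}}{128\,m^2}\|A\|.$$

*Remark 1.* By Kronecker's theorem, a non-zero kernel with compact support gives a Hankel operator of infinite rank, so $\sigma_n>0$. For $m=n$ and $\delta<(1/\sqrt2-\kappa)\sigma_n/\|A\|$, the bound (3.3) is therefore strictly smaller than that of Theorem 2.2, with no more terms. Conditions (3.4) and (3.5) can be checked on the output, so Step 3 may be repeated until they hold.

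*Remark 2.* Relative errors of size $u\le1$ in the weights change $A_{ap}$ by at most $u\sqrt m\,W$. With $\delta=u^{m/(m+n-1)}$ and (3.4), the total error then exceeds $\kappa\sigma_n$ by $O\big(\sqrt{m\log6m}\;u^{m/(m+n-1)}\big)\|A\|$. Theorems 3.1 and 3.2 determine the power of $\delta$ in (3.4), but not the best dependence of the constant on $m$.

We next describe the sampled version for $m=n$. Keep $\tau$ and $w$ fixed, and for $N\in\mathbb N$ put
$$K_j=r^{1/2}A\big(\tfrac jN\big)-r^{-1/2}N\Big(A\big(\tfrac{j+1}N\big)-A\big(\tfrac jN\big)\Big),\qquad G=\big(K_{i+j}/N\big)_{0\le i,j<RN}.$$
Solve the finite system $(\tau^2-G^*G)(\gamma_j)_j=G^*(K_j)_j$. Let $\gamma^N$ and $A^N$ be the step functions with values $\gamma_j$ and $A(j/N)$ on $[j/N,(j+1)/N)$, extended by zero. Now run the algorithm with $\gamma^N,A^N$ in place of $\gamma,A$, and call the output $\zeta_j(N)$, $c_j(N)$ and $A_{ap}(N)$.

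THEOREM 3.3. *There is an absolute constant $p$ with the following property. In the setting of Theorem 3.1, let $m=n$ and $\|A\|=1$, and let $w$ be such that (3.5) holds. Put*
$$Q=\max\{2,n,R,r,1/r,1/\delta,\|A\|_\infty,\|A'\|_\infty\},\qquad \epsilon_N=\frac1N+\sup_{|x-y|\le1/N}|A'(x)-A'(y)|.$$
*If $Q^p\epsilon_N\le1$, then the sampled algorithm is well defined and returns $d$ distinct nodes, which can be numbered so that*
$$\sum_j\big(|\zeta_j(N)-\zeta_j|+|c_j(N)-c_j|\big)+\|A_{ap}(N)-A_{ap}\|\le Q^p\epsilon_N .$$

Thus convergence holds for every $A\in C_0^1(\mathbb R^+)$, and the rate is $1/N$ when $A'$ is Lipschitz. The constant is the same whether or not $\Gamma$ has multiple singular values.

## 4. Hankel operators on $H^2(\mathbb C^+)$

Define $H:H^2\to H^2_-$ by $Hh=P_-(\hat Kh)$. Then $H\check F=\widehat{\Gamma F}$, so $H$ has the singular values $\sigma_j$.

Equation (3.1) is the familiar equation behind suboptimal Hankel norm approximation. The count of zeros below is a theorem of Krein type; see [1] and [9] for such results. We include a direct proof. It repeatedly uses that a product of two $H^2$ functions has integral zero over $\mathbb R$.

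PROPOSITION 4.1. *In Step 1 we have $|a|\ge1$ on $\mathbb R$, $d\le n$ and $\|P_-(b\hat A)\|\le\kappa\tau$.*

*Proof.* Put $\beta=\tau^{-1}(K+\Gamma\gamma)$. By (3.1), $\Gamma^*\beta=\tau\gamma$. Hence $\beta$ and $\gamma$ are supported in $[0,R]$, and their transforms are bounded. On the transform side the two equations say that
$$\phi:=\hat Ka-\tau\hat\beta\in H^2\cap L^\infty,\qquad \psi:=\hat K\overline{\hat\beta}-\tau(\bar a-1)\in H^2\cap L^\infty .$$
For $h\in H^2$ it follows that
$$\tau\int h|\hat\beta|^2=\int ha\hat K\overline{\hat\beta}=\tau\int h(|a|^2-a)=\tau\int h(|a|^2-1).$$
A real $L^2$ function that annihilates $H^2$ is zero. Therefore
$$|a|^2=1+|\hat\beta|^2\quad\text{on }\mathbb R. \tag{4.1}$$
The function $a$ is entire and tends to $1$ at infinity in the closed upper half plane. So it has finitely many zeros $\alpha_1,\dots,\alpha_d$ there, none of them real, and $b/a\in H^\infty$.

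Suppose that $d\ge1$, and let $q\neq0$ be a polynomial of degree less than $d$ divided by $\prod(\zeta-\alpha_j)$. Then $aq,\bar q\in H^2$ and $\hat\beta q\in H^2_-$. Thus
$$\langle H(aq),\hat\beta q\rangle=\frac1{2\pi}\int a|q|^2(\tau\bar a-\tau+\psi)=\tau\|aq\|^2 .$$
By (4.1), $\|\hat\beta q\|<\|aq\|$. Hence $\|Hh\|>\tau\|h\|$ for all non-zero $h$ in a space of dimension $d$. This gives $\sigma_{d-1}>\tau>\sigma_n$, so $d\le n$.

Next, $\hat Kb=\tau\hat\beta b/a+\phi b/a$. The first term has modulus at most $\tau$ and the second belongs to $H^\infty$. Thus $\|H(bh)\|\le\tau\|h\|$ for all $h\in H^2$.

Let $F(y)=r^{1/2}e^{-ry}$ on $[0,R]$ and $F=0$ elsewhere. Then $\|F\|=\kappa$ and
$$\Gamma F(x)=-\int_0^R\frac{\partial}{\partial y}\big(A(x+y)e^{-ry}\big)dy=A(x). \tag{4.2}$$
So $P_-(b\hat A)=P_-(bP_-(\hat K\check F))=H(b\check F)$, which has norm at most $\kappa\tau$. □

## 5. Level sets of Blaschke products

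In this section we work in the unit disc $\mathbb D$, with normalized arc length on its boundary $\mathbb T$. Blaschke products may carry a unimodular constant. Put
$$d\nu=\frac{dS}{\pi(1-|z|^2)},\qquad d\mu=\frac{dS}{\pi(1-|z|^2)^2}.$$
On $\mathbb C^+$ the hyperbolic area $\mu$ becomes $dS/(4\pi(\operatorname{Im}\zeta)^2)$. If $\varphi$ is a Möbius map of $\mathbb D$ onto $\mathbb D$ or $\mathbb C^+$, then $h\mapsto(h\circ\varphi)\sqrt{\varphi'}$ is unitary between the Hardy spaces. It respects zeros and the measures $|h|^2d\nu$. Hence Lemmas 5.1 and 5.3 and Proposition 5.4 hold on $\mathbb C^+$ as well.

Throughout the section, $b$ is any Blaschke product of degree $d\ge1$, and
$$0<\rho<1,\qquad \Omega=\{|b|<\rho^d\},\qquad \Lambda=\log\frac1{1-\rho^2},\qquad U=\frac1d\log|b|.$$

### 5.1. Two area estimates

We use two known facts. The first is the hyperbolic isoperimetric inequality: a smoothly bounded, relatively compact set $E\subset\mathbb D$ satisfies
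$$\Big(\int_{\partial E}\frac{|dz|}{1-|z|^2}\Big)^2\ge4\pi^2\mu(E)(1+\mu(E));$$
see [14, Section 2]. The second is Kulikov's theorem [14, Theorem 3.1]: if $h\in H^2(\mathbb D)$ has norm $1$, then
$$\mu\{z:|h(z)|^2(1-|z|^2)>t\}\le\max(1/t-1,0),\qquad t>0. \tag{5.1}$$
The first assertion of the next lemma is the classical comparison of area with capacity.

LEMMA 5.1. *We have $\mu(\Omega)\le\rho^2/(1-\rho^2)$, and $\int_\Omega|h|^2d\nu\le\Lambda\|h\|^2$ for all $h\in H^2$.*

*Proof.* Let $V(t)=\mu\{U<t\}$ for $t<0$. Apart from finitely many critical levels,
$$\pi V'(t)=\int_{U=t}\frac{|dz|}{(1-|z|^2)^2|\nabla U|},\qquad \int_{U=t}|\nabla U||dz|=2\pi .$$
The Cauchy–Schwarz and isoperimetric inequalities give $V'\ge2V(1+V)$. So the negative increasing function $\log(V/(1+V))$ has derivative at least $2$, and is therefore at most $2t$. Take $t=\log\rho$.

For $\|h\|=1$, (5.1) now gives
$$\int_\Omega|h|^2d\nu\le\int_0^1\min\big(\mu(\Omega),1/t-1\big)dt=\log(1+\mu(\Omega))\le\Lambda.\qquad\square$$

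The next proof uses Carleman's method of differential inequalities; see [12].

LEMMA 5.2. *If $v_0=U(0)-\log\rho>0$, then*
$$\int_\Omega\frac{dS}{\pi|z|^2}\le4\operatorname{arsinh}(2/v_0).$$

*Proof.* The function $v=\max(U-\log\rho,0)$ is subharmonic and Lipschitz near $\overline{\mathbb D}$. Its square has a Lipschitz gradient, and $\Delta v^2=2|\nabla v|^2$ almost everywhere. Write $z=e^{t+i\theta}$ and
$$y(t)=\Big(\int_0^{2\pi}v^2\,\frac{d\theta}{2\pi}\Big)^{1/2}.$$
Subharmonicity gives $y\ge v_0$ and $y'\ge0$. On $\mathbb T$ the function $v$ is a positive constant and $v_t$ has mean $1$, so $y'(0)=1$. For almost every $t$,
$$yy''+(y')^2=\int(v_t^2+v_\theta^2)\frac{d\theta}{2\pi},\qquad (y')^2\le\int v_t^2\frac{d\theta}{2\pi}.$$

Let $E$ be the bounded set of those $t<0$ for which the circle $|z|=e^t$ meets $\Omega$. On such a circle $v$ has a zero, so Wirtinger's inequality gives $\int v_\theta^2\,d\theta\ge\frac14\int v^2d\theta$. Hence, almost everywhere, $y''\ge y/4$ on $E$ and $y''\ge0$ off $E$.

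With $\ell(t)=|E\cap(-\infty,t)|$ we obtain
$$y'(t)\ge\frac14\int_{-\infty}^ty\,d\ell,\qquad y(t)\ge v_0+\int_{-\infty}^ty'\,d\ell .$$
Iterating these inequalities, starting from $y\ge v_0$, gives $y'\ge\frac12v_0\sinh(\ell/2)$. At $t=0$ this says that $|E|\le2\operatorname{arsinh}(2/v_0)$. The integral in the lemma is at most $2|E|$. □

### 5.2. The restriction operator

The form $\int_\Omega|h|^2d\nu$ on $H^2$ is represented by the compact, positive and injective operator
$$Th(z)=\int_\Omega\frac{h(u)}{1-\bar uz}\,d\nu(u).$$
Let $\lambda_0\ge\lambda_1\ge\dots$ be its eigenvalues. The following lemma goes back to Fisher and Micchelli [10]; see also [13]. We recall the argument.

LEMMA 5.3. *An eigenfunction $f$ for $\lambda_k$ is analytic near $\overline{\mathbb D}$, has no zeros on $\mathbb T$, and has exactly $k$ zeros in $\mathbb D$. The Blaschke product $g$ with these zeros satisfies*
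$$\int_\Omega|gh|^2d\nu\le\lambda_k\|h\|^2,\qquad h\in H^2. \tag{5.2}$$

*Proof.* Analyticity follows from $f=Tf/\lambda_k$. The identity
$$\int_\Omega q|f|^2d\nu=\lambda_k\int_{\mathbb T}q|f|^2\frac{d\theta}{2\pi} \tag{5.3}$$
holds for polynomials $q$, since both sides equal $\langle T(qf),f\rangle$. By conjugation and approximation it holds for all harmonic $q$ that are continuous on $\overline{\mathbb D}$. Consequently
$$\lambda_k|f(z)|^2=\int_\Omega\frac{1-|u|^2}{|z-u|^2}|f(u)|^2d\nu(u)>0,\qquad z\in\mathbb T .$$
Since no eigenfunction vanishes at $z=1$, all eigenvalues are simple.

The same reasoning applies to each measure on the line segment from $\nu|_\Omega$ to area measure on $\{|z|<1/2\}$. By simplicity, eigenfunction number $k$ can locally be chosen to vary continuously in $H^2$ along this segment. The eigenvalue equation makes it vary continuously in $C(\overline{\mathbb D})$ too. Its number of zeros is thus constant, and at the far end of the segment the eigenfunction is $z^k$.

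Finally, for a polynomial $h$ the function $|gh/f|^2$ is subharmonic. Applying (5.3) to the Poisson integral of its boundary values gives (5.2). The general case follows by density. □

The asymptotic decay of such eigenvalues is classically described by a condenser capacity [15, 17]. We need a bound for each individual $k$ that is uniform in $b$ and carries the full power $\rho^{2k+2}$. That power is attained for $b=z^d$, where $\lambda_k=\sum_{j>k}\rho^{2j}/j$.

PROPOSITION 5.4. *For every $k\ge0$,*
$$\lambda_k\le16\rho^{2k+2}\big(\Lambda+4\log(6k+6)\big).$$

*Proof.* If $\rho^{k+1}\ge1/4$, this follows from $\lambda_k\le\Lambda$. Assume that $\rho^{k+1}<1/4$ and put $\rho_1=2^{1/(k+1)}\rho<1$. Write $\lambda=\lambda_k$, take $f,g$ from Lemma 5.3, and set
$$\Psi(z)=\frac{g(z)}{f(z)}\int_\Omega\frac{\overline{f(u)}}{z-u}\,d\nu(u).$$
Near $\overline{\mathbb D}$ this function is continuous, and it is analytic off $\overline\Omega$. Its distributional derivative $\bar\partial\Psi$ is a bounded function, with modulus $|g|/(1-|z|^2)$ on $\Omega$ and zero elsewhere. On $\mathbb T$ the eigenvalue equation gives $\Psi=\lambda\overline{zf}\,g/f$. So $\Psi$ has modulus $\lambda$ and winding number $-(k+1)$ on $\mathbb T$.

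We claim that there is a point $z_0$ with
$$|b(z_0)|=\rho_1^d,\qquad |\Psi(z_0)|\ge\lambda\rho_1^{-(k+1)}. \tag{5.4}$$
Indeed, $X=\Psi^db^{k+1}$ has modulus $\lambda^d$ and winding number $0$ on $\mathbb T$. If the claim failed, then $|X|<\lambda^d$ on $\{|b|=\rho_1^d\}$, and hence throughout $\{\rho_1^d<|b|<1\}$ by the maximum principle. By Hopf's lemma, the outward derivative of $\log|X|$ would be positive on $\mathbb T$. By the Cauchy–Riemann equations, $\arg X$ would then increase strictly along $\mathbb T$, a contradiction.

Let $\varphi$ be an automorphism of $\mathbb D$ with $\varphi(0)=z_0$, and let $\Omega'=\varphi^{-1}(\Omega)$. On $\Omega'$ we have $|\bar\partial(\Psi\circ\varphi)|=|g\circ\varphi|/(1-|z|^2)$. The Cauchy–Pompeiu formula at the origin gives
$$|\Psi(z_0)|\le\lambda+\int_{\Omega'}\frac{|g\circ\varphi|}{|z|}\,d\nu. \tag{5.5}$$
By (5.2) with $h=\sqrt{(\varphi^{-1})'}$, we have $\int_{\Omega'}|g\circ\varphi|^2d\nu\le\lambda$. Lemmas 5.1 and 5.2 apply to $b\circ\varphi$ with $v_0=(\log2)/(k+1)$, and they yield
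$$\int_{\Omega'}\frac{d\nu}{|z|^2}=\nu(\Omega')+\int_{\Omega'}\frac{dS}{\pi|z|^2}\le\Lambda+4\operatorname{arsinh}\frac{2k+2}{\log2}\le\Lambda+4\log(6k+6).$$
Combining (5.4), (5.5) and the Cauchy–Schwarz inequality, we get
$$\frac{\lambda}{4\rho^{k+1}}\le\lambda\Big(\frac1{2\rho^{k+1}}-1\Big)\le\sqrt\lambda\,\sqrt{\Lambda+4\log(6k+6)},$$
which proves the proposition. □

## 6. Algorithm 3, continued

Step 3 replaces $B$ by its Frostman shift $(B-w)/(1-\bar wB)$ [11], and (3.2) is a form of Crofoot's transform [7]. The averaging over $w$ below parallels the use of the area of the pseudospectrum in [3].

*Proof of Theorem 3.1.* If $d=0$, then $\|A\|\le\kappa\tau$ by Proposition 4.1 and there is nothing more to prove. Let $d\ge1$. By Proposition 4.1 and Lemma 5.3, $B$ has degree $m'=d+k\le m$. The equation $B=w$ has $m'$ solutions, all in $\mathbb C^+$. They are distinct unless $w$ is one of the finitely many critical values of $B$.

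We begin with the error. The function $\Phi/b=\hat A-\bar bP_-(b\hat A)$ belongs to $H^2_-$. Thus $\Phi\in H^2\ominus bH^2$, so $\Phi$ is a polynomial of degree less than $d$ divided by the denominator of $b$. It follows that $g\Phi/(B-w)$ is rational, vanishes at infinity, and has no poles other than the $\zeta_j$. The function $e^{i\zeta_jx}$ has the transform $1/(i(\zeta-\zeta_j))$ in $H^2_-$. Partial fractions and (3.2) therefore give
$$\hat A_{ap}=\frac{g\Phi}{B-w}=\frac\Phi b+\frac\Phi b\cdot\frac w{B-w}.$$
Since $\|\Phi\|\le\|A\|$ and $\eta/(1-\eta)\le\delta/2$, we obtain
$$\|A-A_{ap}\|\le\|P_-(b\hat A)\|+\tfrac12\delta\|A\|. \tag{6.1}$$
Now (3.3) follows from Proposition 4.1 and the choice of $\tau$.

For any measurable $u\ge0$, the substitution $w=B(\zeta)$ gives
$$\mathbb E\sum_j\frac{u(\zeta_j)}{|B'(\zeta_j)|^2}=\frac1{\pi\eta^2}\int_{|B|<\eta}u\,dS. \tag{6.2}$$
In particular,
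$$\mathbb E\,W^2=\eta^{-2}\int_{|B|<\eta}|g\Phi|^2d\nu .$$
We split this expression into the contributions from inside and outside $\Omega$, recalling that $\eta=\rho^{d+k}$. By (5.2) and Proposition 5.4, the inside contributes at most
$$\eta^{-2}\lambda_k\|A\|^2\le16\rho^{-2(d-1)}(\Lambda+4\log6m')\|A\|^2 .$$
Outside $\Omega$, the inequality $|B|<\eta$ implies $|g|/\eta<\rho^{-d}$. By Lemma 5.1 applied to $B$, the outside contributes at most
$$\rho^{-2d}\Lambda\|A\|^2\le\rho^{-2(d-1)}(1+\Lambda)\|A\|^2,$$
where we used $(1-\rho^2)\Lambda\le\rho^2$.

Since $\rho^2\le9^{-1/m'}$, we have $\Lambda\le\log(9m'/8)$, and so $1+17\Lambda\le17\log6m'$. Also $(d-1)/(d+k)\le(n-1)/m$, which gives $\rho^{-(d-1)}\le3\delta^{-(n-1)/m}$. Altogether,
$$\mathbb E\,W^2\le81\log(6m')\rho^{-2(d-1)}\|A\|^2\le27^2\log(6m)\,\delta^{-2(n-1)/m}\|A\|^2 .$$
By Markov's inequality, (3.4) fails with probability at most $1/4$.

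Finally, (6.2) and Lemma 5.1 give
$$\mathbb E\sum_j\frac1{(2\operatorname{Im}\zeta_j\,|B'(\zeta_j)|)^2}=\frac{\mu\{|B|<\eta\}}{\eta^2}\le\frac1{\eta^2(9^{1/m'}-1)}\le\frac m{\eta^2}.$$
So, with probability at least $3/4$, we have $2\operatorname{Im}\zeta_j|B'(\zeta_j)|\ge\eta/(2\sqrt m)$ for all $j$. The Frostman shift is a unimodular multiple of the Blaschke product with zeros $\zeta_j$. Differentiating it at $\zeta_j$ shows that
$$\prod_{l\ne j}\left|\frac{\zeta_j-\zeta_l}{\zeta_j-\bar\zeta_l}\right|=\frac{2\operatorname{Im}\zeta_j\,|B'(\zeta_j)|}{1-|w|^2}. \tag{6.3}$$
Hence (3.5) also fails with probability at most $1/4$. □

Steps 2 and 3 can be applied to nodes obtained by any other method. Let $E_n(A)$ be the distance from $A$ to the sums (1.1) with $n$ terms.

COROLLARY 6.1. *Let $A\in L^2(\mathbb R^+)$ be non-zero, $1\le n\le m$ and $0<\delta\le1$. There is a sum (1.1) with at most $m$ terms that satisfies (3.4), (3.5) and $\|A-A_{ap}\|\le E_n(A)+\delta\|A\|$.*

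*Proof.* Take an $n$-term sum $F$ with $\|A-F\|\le E_n(A)+\delta\|A\|/2$, and let $b$ be the Blaschke product formed with its nodes. Then $b\hat F\in H^2$, so $\|P_-(b\hat A)\|\le\|A-F\|$. The proofs of (6.1), (3.4) and (3.5) used only that $A\in L^2$ and $\deg b\le n$. □

### 6.1. The lower bound, and Algorithm 2 revisited

Let $L_0,L_1,\dots$ be the real orthonormal basis of Laguerre functions given by
$$\check L_j(\zeta)=\frac{\sqrt{2r}}{r-i\zeta}\Big(\frac{\zeta-ir}{\zeta+ir}\Big)^j .$$
Let $F$ be a finite linear combination of them, and form $\Gamma$ from $F$ by (2.1). As in (4.2), $\Gamma L_0=\sqrt2F$. Since $\check L_i\check L_j=\check L_0\check L_{i+j}$, it follows that
$$\langle\Gamma L_i,L_j\rangle=\sqrt2\,\langle F,L_{i+j}\rangle. \tag{6.4}$$
Fix a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ near $0$. As $s\to\infty$, the cut-offs $\chi(x/s)F(x)$ tend to $F$ in $L^2$. Their kernels (2.1) converge in $L^1$, so their Hankel operators converge in norm.

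*Proof of Theorem 3.2.* For $F=L_{n-1}$ the matrix (6.4) has rank $n$. So a suitable cut-off $A$ satisfies $\|A\|\le1$ and $\|A-L_{n-1}\|+\sigma_n/\sqrt2\le\delta$. Any sum as in the theorem then has $\|L_{n-1}-A_{ap}\|\le2\delta$.

The Laguerre coefficients of $c_je^{i\zeta_jx}$ form a geometric sequence $(e_jz_j^l)_{l\ge0}$, where $z_j\in\mathbb D$ and $\sum|e_j|^2\le W^2$. Put
$$D(z)=1-z^n\sum_j\frac{e_j}{z-z_j}.$$
By Parseval's identity, $\|D\|_{L^2(\mathbb T)}\le2\delta$.

Suppose that $|D-1|\le1/2$ on a circle $|z|=t<1$. Since $D$ has at most $m$ poles in $\mathbb D$, Jensen's formula gives
$$\log2\delta\ge\int\log|D(e^{i\theta})|\frac{d\theta}{2\pi}\ge\int\log|D(te^{i\theta})|\frac{d\theta}{2\pi}+m\log t\ge\log\frac{t^m}2 .$$
Thus $t^m\le4\delta$. Put $t_1=(8\delta)^{1/m}\le1$ and $J=((4\delta)^{1/m},t_1)$. We have shown that
$$t^n\sum_j\frac{|e_j|}{|t-|z_j||}>\frac12\qquad\text{for }t\in J\setminus\{|z_j|\}_j. \tag{6.5}$$

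Remove from $J$ the points within $|J|/(4m)$ of some $|z_j|$. At least half of $J$ remains, and the integral of $\sum_j|t-|z_j||^{-2}$ over the remainder is at most $8m^2/|J|$. At some remaining $t$, this sum is therefore at most $16m^2/|J|^2$. Since $|J|=t_1(1-2^{-1/m})\ge t_1/(2m)$, (6.5) and the Cauchy–Schwarz inequality give
$$\frac12<\frac{4m\,t_1^nW}{|J|}\le8m^2t_1^{n-1}W\le64m^2\delta^{(n-1)/m}W.\qquad\square$$

We can now justify point 2 of Section 2. Take $F=L_1+\frac12L_4$. By (6.4), the non-zero values of $\sigma_j/\sqrt2$ are $(\sqrt2+1)/2$ twice, $1/2$ once, and $(\sqrt2-1)/2$ twice. So $\sigma_2$ is simple. Its singular vector is $L_2$, whose transform has a double zero at $ir$.

Apply Theorem 2.2 with $n=2$ to the cut-offs of $F$. By Hurwitz's theorem both nodes tend to $ir$. If the nodes were distinct and the weights bounded along a sequence of cut-offs, a subsequence of the approximants would converge to a multiple of $L_0$ within distance $1/2$ of $F$. This is impossible, since $F\perp L_0$ and $\|F\|>1$. Hence Algorithm 2 produces double nodes or unbounded weights, although $\|A\|$ and $\sigma_2$ have positive limits.

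## 7. Asymptotic behavior as $N\to\infty$

The zeros of $a$ may be multiple, and then they are very sensitive to perturbations. We avoid estimating them individually and compare the Blaschke products instead.

*Proof of Theorem 3.3.* We write $M$ for a power of $Q$ with an absolute exponent, which may increase from line to line. Finitely many times we shall require $M\epsilon_N$ to be small. This is ensured by the final choice of $p$.

Let $K^N$ be the step function with values $K_j$. Let $\Gamma^N$ be the integral operator whose kernel equals $K_{i+j}$ on $[\frac iN,\frac{i+1}N)\times[\frac jN,\frac{j+1}N)$. On step functions it acts by the matrix $G$, so the finite system reads
$$(\tau^2-(\Gamma^N)^*\Gamma^N)\gamma^N=(\Gamma^N)^*K^N .$$
The kernels of $\Gamma^N$ and $\Gamma$ differ by at most $M\epsilon_N$ and vanish outside $[0,R+1]^2$. Hence $\|\Gamma^N-\Gamma\|\le M\epsilon_N$, and likewise $\|K^N-K\|\le M\epsilon_N$. The choice of $\tau$ gives
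$$\|(\tau^2-\Gamma^*\Gamma)^{-1}\|\le\big((4n+4)/\delta\big)^2\le M.$$
So the finite system is uniquely solvable, $\|\gamma\|\le M$, and $\|\gamma^N-\gamma\|\le M\epsilon_N$. The same bounds hold in $L^1$, since the supports lie in $[0,R+1]$. With $a_N=1+(\gamma^N)\check{\ }$ we obtain
$$\|a_N-a\|_{H^2}+\|a_N-a\|_{H^\infty}\le M\epsilon_N\le\tfrac14. \tag{7.1}$$
Recall that $|a|\ge1$ on $\mathbb R$ and that $a\to1$ at infinity. By Rouché's theorem, $a_N$ has exactly $d$ zeros in $\mathbb C^+$ and none on $\mathbb R$. If $d=0$ we are done. Otherwise let $b_N$ be the Blaschke product formed with these zeros.

Write $a=be^{\phi}$ and $a_N=b_Ne^{\phi_N}$, where $\phi,\phi_N$ are analytic in the closed upper half plane and vanish at infinity. They belong to $H^2$, because $a/b-1$ and $a_N/b_N-1$ do. On $\mathbb R$ let $\Theta$ be the principal logarithm of $a_N/a$, so that $|\Theta|\le2|a_N-a|$. The function $b_N/b=\exp(\Theta-\phi_N+\phi)$ is unimodular. Hence
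$$\operatorname{Re}(\phi_N-\phi)=\operatorname{Re}\Theta,\qquad |b_N-b|\le|\operatorname{Im}\Theta|+|\operatorname{Im}(\phi_N-\phi)|.$$
The real and imaginary parts of an $H^2$ function have equal norms, so
$$\|b_N-b\|_{H^2}\le2\|\Theta\|\le M\epsilon_N. \tag{7.2}$$
For $\Phi_N=P_+(b_N\widehat{A^N})$ it follows that
$$\|\Phi_N-\Phi\|\le\|A^N-A\|+\|A\|_{L^1}\|b_N-b\|\le M\epsilon_N. \tag{7.3}$$

We next locate the nodes. A zero $\alpha\in\mathbb C^+$ of $a$ satisfies
$$1=|\check\gamma(\alpha)|\le\frac{\|\gamma\|}{\sqrt{2\operatorname{Im}\alpha}},\qquad 1\le|a(\operatorname{Re}\alpha)-a(\alpha)|\le R\|\gamma\|_{L^1}\operatorname{Im}\alpha .$$
Thus $1/M\le\operatorname{Im}\alpha\le M$. Summing over the zeros, we get in the upper half plane
$$|b'(\zeta)|\le\sum_\alpha\frac2{\operatorname{Im}\alpha}\le M,\qquad |1-b(\zeta)|\le\sum_\alpha\frac{2\operatorname{Im}\alpha}{|\zeta-\bar\alpha|}\le\frac M{\operatorname{Im}\zeta}.$$
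Since $|b(\zeta_j)|<1/3$ and $|b|=1$ on $\mathbb R$, this gives $1/M\le\operatorname{Im}\zeta_j\le M$. Then (3.5) and (6.3) imply
$$|b'(\zeta_j)|\ge1/M,\qquad |\zeta_j-\zeta_l|\ge1/M\quad(l\ne j). \tag{7.4}$$

On the discs $|\zeta-\zeta_j|\le\frac12\operatorname{Im}\zeta_j$ we have $|b''|\le M$, and $|h|+|h'|\le M\|h\|$ for every $h\in H^2$. By Taylor's formula and (7.4), there is a power $M_0$ of $Q$ with absolute exponent such that
$$|b(\zeta)-w|\ge t/M_0\qquad\text{when }|\zeta-\zeta_j|=t\le1/M_0 .$$
By (7.2), $|b_N-b|\le M\epsilon_N$ on the same circles. Take $t=2M_0M\epsilon_N$. The discs of this radius about the nodes are disjoint by (7.4), and by Rouché's theorem each contains a solution $\zeta_j(N)$ of $b_N=w$. As $b_N$ has degree $d$, these are all the solutions, and they are simple. Hence $|\zeta_j(N)-\zeta_j|\le M\epsilon_N$.

It now follows from (7.2) and (7.3) that
$$|\Phi_N(\zeta_j(N))-\Phi(\zeta_j)|+|b_N'(\zeta_j(N))-b'(\zeta_j)|\le M\epsilon_N .$$
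Together with (3.2) and (7.4), this gives $|c_j|\le M$ and $|c_j(N)-c_j|\le M\epsilon_N$. Finally, $\|e^{i\zeta x}\|\le M$ and $\|e^{i\zeta x}-e^{i\zeta'x}\|\le M|\zeta-\zeta'|$ when both imaginary parts are at least $1/M$. Summing over the at most $Q$ terms completes the proof. □
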